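# On the Limits of the Exactness Criteria for the Level Sum

Claude

*Autonomous unpublished manuscript*

The level sum of two continuous convex quadratic forms $q_A,q_B$ on a real Hilbert space is shown to be exact if and only if $R(A+sB)=R(A)+R(B)$ for some weight $s>0$ and for all weights in an explicit open interval. Any nonempty open interval and any open set of range additive weights in $]0,+\infty[$ occur together, even when $A+B$ is a prescribed positive operator with nonclosed range. We also determine, in every Banach space, which domains of the conjugates force a level sum to be proper, weak* lower semicontinuous and exact.

## 1. Introduction

We study the existence of solutions, for every value of the parameter $z$, of the problem

$$\text{minimize}\quad \varphi(z-x)\vee\psi(x),$$

where $\varphi,\psi$ are convex and $\vee$ stands for the maximum. Its value, as a function of $z$, is the level sum $\varphi\underset{t}{+}\psi$. With $+$ in place of $\vee$ one gets the epi-sum $\varphi\underset{e}{+}\psi$. Either sum is *exact at* $z$ if the infimum is attained, and *exact* if this holds for all $z$.

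Traoré and Volle [10] gave a sufficient condition for exactness of the level sum, bearing on the domains of the Fenchel conjugates. They derived from it a closed range condition for quadratic forms (see Theorem 1.1). Our purpose is to find how far these two conditions can be weakened.

Most of the paper deals with quadratic forms. Call an operator on a real Hilbert space $H$ *positive* if it is bounded, symmetric and positive semidefinite. For positive $A$, write $R(A)$ for its range and $q_A(x)=\frac12\langle Ax,x\rangle$. We attach two sets of weights to a pair of positive operators. The first is

$$U(A,B)=\{s>0: R(A+sB)=R(A)+R(B)\}.$$

The second is the open interval $W(A,B)=\,]a,b[$, where $a$ and $b$ are the infimum and the supremum of

$$\sqrt{q_B^*(y)/q_A^*(y)},\qquad y\in\operatorname{dom}q_A^*\cap\operatorname{dom}q_B^*,\quad y\ne0. \tag{1}$$

If there is no such $y$, we put $W(A,B)=\emptyset$.

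Theorem 3.1 states that $q_A\underset{t}{+}q_B$ is exact if and only if $U(A,B)$ is nonempty and contains $W(A,B)$. All the forms $q_A+sq_B$ are equivalent, so one might hope that testing a single weight would suffice. Our main construction, Theorem 4.3, shows that no weight of the interval can be left out. *Every positive operator with nonclosed range is a sum $A+B$ for which $W(A,B)$ is any prescribed nonempty open interval, and $U(A,B)$ any prescribed open subset, of $]0,+\infty[$.* The set $U(A,B)$ is always open, so this describes all the possible sets.

It follows that exactness of the level sum and exactness of the epi-sum are independent properties. It also follows that a level sum of quadratic forms may be exact on a dense open set without being exact. Section 5 contains these examples. It shows in addition that, for a nonzero level sum, exactness without the closed range condition is always destroyed by some arbitrarily small perturbation of rank one.

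Section 6 treats general convex functions. Theorem 6.2 shows that, among conditions on the domains of the conjugates, the hypothesis of Theorem 1.1(a) can be enlarged by exactly one further case, in which the level sum is constant.

Range additivity for a fixed pair of operators is studied in [2] and [3], where positive pairs lacking it can be found. The closest predecessor of Theorem 3.1 is due to Gonzalez Zerbo, Maestripieri and Martínez Pería [8]. They characterize the solvability, for all admissible data, of an indefinite quadratic program with one constraint, and their conditions include range additivity along an interval of multipliers. The reduction in Section 2 is the standard one for operator pencils, which they also use. Our construction exploits a classical feature of symmetrizable operators: their spectrum may be larger than that of their symmetric extension (see [9], [4], and [1] for further examples). To our knowledge the possible sets $U(A,B)$ had not been determined. For the epi-sum, a converse to the usual qualification condition was obtained by Ernst and Théra [6]. Lemma 6.1 is a level sum counterpart of their result.

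For a real Banach space $X$, we denote by $\Gamma_0(X)$ the set of proper convex lower semicontinuous (l.s.c.) functions on $X$. We put $\operatorname{cone}C=\bigcup_{\lambda>0}\lambda C$, and $\sigma_C$ is the support function of $C$. The following facts on positive operators will be used freely.

- $\operatorname{dom}q_A^*=R(A^{1/2})$.
- $R(A^{1/2})\subset R(B^{1/2})$ if and only if $A\le\kappa B$ for some $\kappa>0$ ([5]).
- $R(A^{1/2})+R(B^{1/2})=R((A+B)^{1/2})$ ([7]).
- The closedness of $R(A)$, the closedness of $R(A^{1/2})$, and the equality of these two ranges are equivalent.

The results we start from are these.

**Theorem 1.1.** ([10], Theorem 4.3 and Proposition 6.2).

(a) *Let $\varphi,\psi$ be convex, proper and weak\* l.s.c. on $X^*$. If*

$$\operatorname{cone}(\operatorname{dom}\varphi^*)-\operatorname{cone}(\operatorname{dom}\psi^*)\quad\text{is a closed linear space},$$

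*then $\varphi\underset{t}{+}\psi$ is convex, proper, weak\* l.s.c. and exact.*

(b) *If $A,B$ are positive and $R(A)+R(B)$ is closed, then $q_A\underset{t}{+}q_B$ is exact.*

## 2. Reduction of Two Quadratic Forms to One Operator

Fix positive operators $A,B$, and write $U=U(A,B)$ and $W=W(A,B)$. Since $sB=(A+sB)-A$, a weight $s$ belongs to $U$ if and only if $R(A)\subset R(A+sB)$. A point $x$ minimizes $q_A(z-x)+sq_B(x)$ if and only if $(A+sB)x=Az$. Hence

$$s\in U\iff q_A\underset{e}{+}sq_B\ \text{ is exact}. \tag{2}$$

Both forms are invariant under translation by $\ker(A+B)=\ker A\cap\ker B$. Restricting them to the orthogonal complement of this kernel changes neither $U$, nor $W$, nor exactness. In proofs we may therefore suppose that $A+B$ is injective.

Let $\widehat H$ be the completion of $H$ for the scalar product $(x,y)=\langle(A+B)x,y\rangle$. There is a symmetric operator $T$ on $\widehat H$, with $0\le T\le I$, such that $(Tx,y)=\langle Ax,y\rangle$ for $x,y\in H$. The forms extend continuously to $\widehat H$ by

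$$q_A(x)=\tfrac12(Tx,x),\qquad q_B(x)=\tfrac12((I-T)x,x).$$

Let $\mu_z$ be the spectral measure of $T$ at $z\in\widehat H$, and let $\Sigma$ be the part of the spectrum of $T$ lying in $]0,1[$. For $s>0$ put

$$h_s(\lambda)=\frac{\lambda}{\lambda+s(1-\lambda)},\qquad L_s=h_s(T).$$

Since $T+s(I-T)\ge\min(1,s)I$, the point $L_sz$ is the unique minimizer of $q_A(z-x)+sq_B(x)$ on $\widehat H$. For $x,z\in H$, the equation $(A+sB)x=Az$ means $x=L_sz$. Thus

$$s\in U\iff L_sH\subset H. \tag{3}$$

The imbalance between the two terms at this minimizer is a continuous quadratic form on $\widehat H$:

$$\Delta_s(z):=2q_A(z-L_sz)-2q_B(L_sz)=\int\delta_s\,d\mu_z,$$

where

$$\delta_s(\lambda)=\lambda(1-h_s(\lambda))^2-(1-\lambda)h_s(\lambda)^2=\frac{\lambda(1-\lambda)\,(s^2(1-\lambda)-\lambda)}{(\lambda+s(1-\lambda))^2}.$$

We have $|\delta_s|\le1$ and $\delta_s(0)=\delta_s(1)=0$. For $0<\lambda<1$, the number $\delta_s(\lambda)$ has the sign of $s-\rho(\lambda)$, where

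$$\rho(\lambda)=\sqrt{\lambda/(1-\lambda)}.$$

**Lemma 2.1.** *For every $z\in H$ there is $s>0$ with $\Delta_s(z)=0$. For any such $s$, the level sum $q_A\underset{t}{+}q_B$ is exact at $z$ if and only if $L_sz\in H$.*

**Proof.** If $\mu_z(\Sigma)=0$, every $s$ will do. Otherwise, dominated convergence shows that $s\mapsto\Delta_s(z)$ is continuous, with limit $-\int_\Sigma(1-\lambda)\,d\mu_z<0$ at $0$ and limit $\int_\Sigma\lambda\,d\mu_z>0$ at $+\infty$. So it vanishes somewhere.

Let $\Delta_s(z)=0$. For $x\in\widehat H$ with $x\neq L_sz$,

$$\begin{aligned}(1+s)\big(q_A(z-x)\vee q_B(x)\big)&\ge q_A(z-x)+sq_B(x)\\&>q_A(z-L_sz)+sq_B(L_sz)\\&=(1+s)\big(q_A(z-L_sz)\vee q_B(L_sz)\big).\end{aligned}$$

Thus $L_sz$ is the only minimizer of $q_A(z-\cdot)\vee q_B$ on $\widehat H$. By density, the infima over $H$ and $\widehat H$ agree. □

**Lemma 2.2.** *The space $\operatorname{dom}q_A^*\cap\operatorname{dom}q_B^*$ is nonzero if and only if $\Sigma\ne\emptyset$. In that case $a=\inf\rho(\Sigma)$ and $b=\sup\rho(\Sigma)$.*

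**Proof.** Each $\eta\in\widehat H$ determines a vector $y\in H$ by

$$\langle y,x\rangle=(\eta,x)\quad\text{for all }x\in H. \tag{4}$$

The map $\eta\mapsto y$ is linear and injective. Its range contains $\operatorname{dom}q_A^*$, since for $y$ in this domain $\langle y,x\rangle^2\le4q_A^*(y)q_A(x)\le2q_A^*(y)(x,x)$. By density and the spectral theorem, with $1/0=+\infty$,

$$q_A^*(y)=\frac12\int\frac{d\mu_\eta}{\lambda},\qquad q_B^*(y)=\frac12\int\frac{d\mu_\eta}{1-\lambda}.$$

If both are finite and $\eta\neq0$, then $\mu_\eta$ is carried by $\Sigma$. In that case $q_B^*(y)/q_A^*(y)$ is the mean of $\rho^2$ for the measure $\lambda^{-1}d\mu_\eta$.

Conversely, given $\lambda_0\in\Sigma$, we can choose $\eta\ne0$ with $\mu_\eta$ carried by an arbitrarily small neighbourhood of $\lambda_0$. Both integrals are then finite, and the mean is as close to $\rho(\lambda_0)^2$ as we wish. □

## 3. Exactness of the Level Sum of Two Quadratic Forms

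In Lemma 2.1 the weight depends on the point. The next proof removes this dependence by showing that the points which share a weight of $W$ span the whole space.

**Theorem 3.1.** *Let $A,B$ be positive operators on a real Hilbert space. Then $q_A\underset{t}{+}q_B$ is exact if and only if*

$$U(A,B)\ne\emptyset\quad\text{and}\quad W(A,B)\subset U(A,B). \tag{5}$$

**Proof.** Assume exactness, and let $s\in W$. By Lemma 2.2, $\delta_s$ takes both signs on $\Sigma$. So $\Delta_s$ takes both signs on $\widehat H$, and by density on $H$.

Given $z\in H$ with $\Delta_s(z)\ne0$, choose $w\in H$ with $\Delta_s(z)\Delta_s(w)<0$. The quadratic polynomial $r\mapsto\Delta_s(z+rw)$ has a positive and a negative root. Thus $z$ lies on a segment joining two zeros of $\Delta_s$ in $H$, and these zeros span $H$. By Lemma 2.1, $L_s$ maps each of them into $H$. Hence $s\in U$ by (3).

This proves (5) if $W\ne\emptyset$. If $W=\emptyset$, then $\Sigma$ has at most one point. Some $\delta_s$ then vanishes on the whole spectrum of $T$, so $\Delta_s\equiv0$ and again $s\in U$.

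Conversely, assume (5). Take $z\in H$ and $s>0$ with $\Delta_s(z)=0$. We must show that $L_sz\in H$. This is clear if $s\in W$.

If $s\notin W$, then $\delta_s$ does not change sign on the spectrum of $T$. So $\mu_z$ is carried by the three zeros $0$, $s^2/(1+s^2)$, $1$ of $\delta_s$. Choose $s_0\in U$. As $h_{s_0}$ is injective on $[0,1]$, there is a polynomial $p$ with $p\circ h_{s_0}=h_s$ at these three points. Therefore $L_sz=p(L_{s_0})z$, which belongs to $H$ by (3). □

**Proposition 3.2.** *For positive $A,B$, the set $U(A,B)$ is open.*

**Proof.** Let $s_0\in U$. By (3) and the closed graph theorem, $L_{s_0}$ restricts to a bounded operator on $H$, and $s_0B=(A+s_0B)(I-L_{s_0})$. Consequently

$$A+sB=(A+s_0B)\Big(I+\frac{s-s_0}{s_0}(I-L_{s_0})\Big).$$

The last factor is invertible on $H$ for $s$ near $s_0$. □

**Remark 3.3.** For every $s>0$,

$$R(A+sB)\subset R(A)+R(B)\subset R((A+sB)^{1/2})\subset\overline{R(A+sB)}.$$

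If one of the first three spaces is closed, all four coincide. So the hypothesis of Theorem 1.1(b) says that $R(A+B)$ is closed, and it gives $U=\,]0,+\infty[$.

One also has $U=\,]0,+\infty[$ whenever $AB+BA\ge0$, for then $A^2\le(A+sB)^2$. In particular, the level sum is exact for all commuting positive operators, whatever their ranges.

## 4. Pairs of Quadratic Forms with Prescribed Weights

We first build an affine family of operators that fails to be invertible on a given compact set of parameters. We then make the family symmetric for a much weaker scalar product, at the cost of a compact perturbation. Let $(e_k)_{k\ge1}$ be the canonical basis of $\ell^2$.

**Lemma 4.1.** *Let $F\subset[0,1]$ be compact and nonempty. There are affine functions $v_k:[0,2]\to[0,2]$ such that the weighted shifts $V(\theta)e_k=v_k(\theta)e_{k+1}$ have the following properties.*

(a) *If $\theta\in[0,2]\setminus F$, then $I-V(\theta)$ is invertible.*

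(b) *If $\theta\in F$, then $\|(I-V(\theta))u_j\|\to0$ for some orthonormal sequence $(u_j)$.*

**Proof.** Choose a sequence $(\theta_n)$ in $F$ such that every point of $F$ is the limit of a subsequence. Cut the positive integers into consecutive blocks $N_1,N_2,\dots$, where $N_n$ has $n$ elements. Put $v_k=0$ when $k$ is the last element of its block. For the other $k\in N_n$ put

$$v_k(\theta)=1+(-1)^k\,\frac{\theta-\theta_n}{2}.$$

Each product $v_k(\theta)v_{k+1}(\theta)$ is either $0$ or of the form $1-(\theta-\theta_n)^2/4$. Hence

$$\|V(\theta)^2\|\le1-\tfrac14\,d(\theta,F)^2.$$

For $\theta\notin F$, the operator $I-V(\theta)^2$ is therefore invertible, and so is $I-V(\theta)$.

The vectors $w_n=n^{-1/2}\sum_{k\in N_n}e_k$ are orthonormal, and

$$\|(I-V(\theta))w_n\|^2\le\frac1n+\frac{(\theta-\theta_n)^2}{4}.$$

For $\theta\in F$, a subsequence along which $\theta_n\to\theta$ gives (b). □

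**Lemma 4.2.** *Let $F$ and $V$ be as above, and let $0<\varepsilon<1$. Let $\Lambda e_k=d_ke_k$, where $d_k>0$ and*

$$d_{k+1}/d_k\le\varepsilon^2/(16k). \tag{6}$$

*For $\theta\in[0,2]$ put $G(\theta)=\Lambda-\Lambda V(\theta)-V(\theta)^*\Lambda$. Then $G(\theta)$ is symmetric, depends affinely on $\theta$, and satisfies*

$$(1-\varepsilon)\Lambda\le G(\theta)\le(1+\varepsilon)\Lambda. \tag{7}$$

*Moreover $R(G(\theta))\subset R(\Lambda)$, with equality if and only if $\theta\notin F$.*

**Proof.** By (6) and the Cauchy–Schwarz inequality,

$$|\langle\Lambda V(\theta)x,x\rangle|\le2\sum_k\sqrt{\frac{d_{k+1}}{d_k}}\,\big(\sqrt{d_k}\,|x_k|\big)\big(\sqrt{d_{k+1}}\,|x_{k+1}|\big)\le\frac\varepsilon2\langle\Lambda x,x\rangle.$$

This proves (7).

Define $Z(\theta)e_1=0$ and $Z(\theta)e_{k+1}=v_k(\theta)(d_{k+1}/d_k)e_k$. The weights tend to zero, so $Z(\theta)$ is compact. We have $V(\theta)^*\Lambda=\Lambda Z(\theta)$, and hence

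$$G(\theta)=\Lambda M(\theta),\qquad M(\theta):=I-V(\theta)-Z(\theta).$$

Thus $R(G(\theta))\subset R(\Lambda)$. As $\Lambda$ is injective, equality holds exactly when $M(\theta)$ is onto. By (7), $M(\theta)$ is always injective.

If $\theta\notin F$, then $M(\theta)$ is an injective compact perturbation of an invertible operator. It is onto by the Fredholm alternative.

If $\theta\in F$, then $M(\theta)u_j\to0$, by Lemma 4.1(b) and the compactness of $Z(\theta)$. So $M(\theta)$ has no bounded inverse. Being injective, it is not onto. □

**Theorem 4.3.** *Let $S$ be a positive operator with nonclosed range on a real Hilbert space $H$. Let $\Omega$ be any open subset of $]0,+\infty[$, possibly empty, and let $0\le a<b\le+\infty$. Then there are positive operators $A,B$ on $H$ such that*

$$A+B=S,\qquad U(A,B)=\Omega,\qquad W(A,B)=\,]a,b[.$$

**Proof.** Choose $c>0$ and $\varepsilon\in\,]0,1[$ with

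$$a^2\le c\,\frac{1-\varepsilon}{1+\varepsilon},\qquad c\,\frac{1+\varepsilon}{1-\varepsilon}\le b^2. \tag{8}$$

Let $S'=\gamma(S)$, where $\gamma(0)=0$ and $\gamma=2^j$ on $[2^j,2^{j+1}[$ for $j\in\mathbb Z$. Then $S'\le S\le2S'$. Since $R(S)$ is not closed, the nonzero spectrum of $S$ accumulates at $0$. So $S'$ has arbitrarily small positive eigenvalues.

We can therefore choose an orthonormal family $(e_k)_{k\ge1}\cup(e'_k)_{k\ge1}$ of eigenvectors of $S'$ with positive eigenvalues, such that the eigenvalues $d_k$ of the $e_k$ satisfy (6). Let $H_1$ and $H_2$ be the closed spans of the two sequences, and let $H_3=(H_1\oplus H_2)^\perp$. The three subspaces are invariant under $S'$. We define positive operators $A',B'$ separately on each of them.

On $H_1$, apply Lemma 4.2 with the nonempty compact set

$$F=[0,1]\setminus\Big\{\frac{s}{c+s}:s\in\Omega\Big\},$$

and put $A'=cG(0)$, $B'=G(1)$. The sum of their ranges lies in $R(\Lambda)$. It also contains the range of $G(2)=2G(1)-G(0)$, which is $R(\Lambda)$. Since

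$$cG(0)+sG(1)=(c+s)\,G\Big(\frac{s}{c+s}\Big),$$

range additivity holds on $H_1$ precisely for $s\in\Omega$.

On $H_2$, take a sequence $(r_k)$ dense in $]a,b[$ and put

$$A'e'_k=\frac{r_k^2}{1+r_k^2}\,S'e'_k,\qquad B'e'_k=\frac{1}{1+r_k^2}\,S'e'_k.$$

On $H_3$, put $A'=cS'/(1+c)$ and $B'=S'/(1+c)$. On $H_2\oplus H_3$ the ranges of $A'$ and $B'$ lie in that of $S'$, and $A'+sB'$ is the product of $S'$ and an invertible operator. Range additivity holds there for all $s>0$. Altogether, $U(A',B')=\Omega$.

By (7) and (8) we have $a^2B'\le A'$, and $A'\le b^2B'$ if $b$ is finite. So the ratio (1) for the pair $(A',B')$ stays in $[a,b]$. At $y=e'_k$ it equals $r_k$. Hence $W(A',B')=\,]a,b[$.

It remains to adjust the sum. The operator $S''=A'+B'$ lies between two positive multiples of $S$. Thus $S^{1/2}$ and $(S'')^{1/2}$ have the same kernel and the same range. On $(\ker S)^\perp$, the equation $S^{1/2}=(S'')^{1/2}J$ defines a linear bijection $J$ with closed graph. Extend it by the identity on $\ker S$. Then $J$ is bounded and invertible, and $S=J^*S''J$.

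Put $A=J^*A'J$ and $B=J^*B'J$. This replaces all the ranges involved by their images under $J^*$, and composes both conjugates with $(J^*)^{-1}$. Neither $U$ nor $W$ changes, and $A+B=S$. □

## 5. Examples, and the Role of the Closed Range Condition

By Remark 3.3, the level sum is exact for every splitting $S=A+B$ of an operator with closed range into positive operators. For every other positive $S$, both exactness and its failure occur.

**Corollary 5.1.** *Let $S$ be a positive operator on $H$ with nonclosed range.*

(a) *There are positive $A,B$ with $A+B=S$ such that $q_A\underset{t}{+}q_B$ is exact and $q_A\underset{e}{+}q_B$ is not.*

(b) *Let $0\le a<s_0<b\le+\infty$. There are positive $A,B$ with $A+B=S$ and $W(A,B)=\,]a,b[$ such that $q_A\underset{e}{+}sq_B$ is exact for every positive $s\ne s_0$, while $q_A\underset{t}{+}q_B$ is exact on a dense open subset of $H$ but not on $H$.*

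**Proof.** For (a), prescribe $U=W=\,]2,3[$ and use (2) and Theorem 3.1.

For (b), prescribe $U=\,]0,+\infty[\,\setminus\{s_0\}$. The statement on epi-sums follows from (2), and the level sum is not exact by Theorem 3.1. After the reduction of Section 2, $\Delta_{s_0}$ is a nonzero continuous quadratic form on $H$, so the set $\{\Delta_{s_0}\ne0\}$ is open and dense. At a point $z$ of this set, any weight $s$ with $\Delta_s(z)=0$ lies in $U$. Lemma 2.1 and (3) give exactness at $z$. □

Part (b) shows that no weight of $W$ can be omitted from the test (5). With $s_0\neq1$, it gives an exact epi-sum together with a level sum that is not exact.

Exactness is thus a strictly weaker property than the closedness of $R(A)+R(B)$. The difference disappears if one asks for stability. Write $y\otimes y$ for the operator $x\mapsto\langle y,x\rangle y$.

**Proposition 5.2.** *Let $A,B$ be positive. Assume that $q_A\underset{t}{+}q_B$ is exact and not identically zero, and that $R(A)+R(B)$ is not closed. Then, after exchanging $A$ and $B$ if necessary, there is $y\in H$ such that, for every $\varepsilon>0$, the operator $A_\varepsilon=A+\varepsilon\,y\otimes y$ satisfies*

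$$\operatorname{dom}q_{A_\varepsilon}^*=\operatorname{dom}q_A^*,\qquad U(A_\varepsilon,B)=\emptyset.$$

*In particular, $q_{A_\varepsilon}\underset{t}{+}q_B$ is not exact.*

**Proof.** We work in the setting of Section 2. By Theorem 3.1 there is $s_0\in U$. The space $R(A)+R(B)=R(A+s_0B)$ is not closed, so it is strictly smaller than

$$R((A+s_0B)^{1/2})=R(A^{1/2})+R(B^{1/2}).$$

We may thus assume that $R(A^{1/2})\not\subset R(A)+R(B)$.

If $\Sigma$ were empty, $T$ would be a projection, and the choice $x=Tz$ in $\widehat H$ would show that the level sum vanishes. So $\Sigma\ne\emptyset$. By the proof of Lemma 2.2, some $y\in R(A^{1/2})$ corresponds through (4) to a vector $\eta$ with $T\eta\ne\eta$. A linear space is not the union of two proper subspaces. We can therefore choose $y\in R(A^{1/2})$ with

$$y\notin R(A)+R(B)\quad\text{and}\quad T\eta\ne\eta.$$

We have $A\le A_\varepsilon\le(1+2\varepsilon q_A^*(y))A$, so the domains of the conjugates agree.

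Suppose that $s\in U(A_\varepsilon,B)$. For each $z\in H$ there is $x\in H$ with

$$(A+sB)x+\varepsilon\langle y,x\rangle y=sBz.$$

Since $y\notin R(A)+R(B)$, this forces $\langle y,x\rangle=0$, and then $x=z-L_sz$. So $(\eta,z-L_sz)=0$ for all $z\in H$, that is, $L_s\eta=\eta$. As $h_s(\lambda)=1$ only for $\lambda=1$, we get $T\eta=\eta$, a contradiction. □

## 6. The Weakest Condition on the Domains of the Conjugates

Let $X$ be a real Banach space, and let $C,D\subset X$ each be the domain of some function in $\Gamma_0(X)$. Taking positive parts and adding $\|\cdot\|^2$, we fix $f_0,g_0\in\Gamma_0(X)$ with

$$\operatorname{dom}f_0=C,\qquad\operatorname{dom}g_0=D,\qquad f_0,g_0\ge\|\cdot\|^2.$$

Put $K=\operatorname{cone}C-\operatorname{cone}D$. The convex proper weak* l.s.c. functions $\varphi$ with $\operatorname{dom}\varphi^*=C$ are the conjugates of the functions $f\in\Gamma_0(X)$ with domain $C$. The same holds for $D$.

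**Lemma 6.1.** *Assume that $0\in K$ and that $K$ is not a closed linear space. Then there are $f,g\in\Gamma_0(X)$, with domains $C,D$ and with everywhere finite conjugates, such that the function $y\mapsto f^*(y)\vee g^*(-y)$ is strictly positive on $X^*$ and has infimum $0$.*

**Proof.** Choose $c_0\in C$ and $d_0\in D$ that are positive multiples of each other (both may be $0$). The convex cone $K$ then contains $C$, $-D$ and $\mathbb Rc_0$. Let $X_0$ be its closed linear span.

We first construct a sequence $(y_n)$ in $X^*$ with these three properties:

- $y_n(c_0)=0$ for all $n$;
- $p(k):=\lim y_n(k)$ exists in $[-\infty,+\infty[$ for every $k\in K$;
- no $y\in X^*$ satisfies $y\le p$ on $K$.

If $K$ is not dense in $X_0$, separation gives $u\in X^*$ which is nonpositive on $K$ and negative at some point of $K$. Then $y_n=nu$ will do.

Suppose now that $K$ is dense in $X_0$. Fix $N>f_0(c_0)\vee g_0(d_0)$. The convex sets

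$$E_n=[0,n]\{f_0\le N+n\}-[0,n]\{g_0\le N+n\}$$

increase to $K$. Each is a difference of two bounded closed convex sets. Hence it contains $\sum_{j\ge1}2^{-j}x_j$ whenever it contains all the $x_j$.

Let $\pi$ be the quotient map of $X_0$ onto $X_0/\mathbb Rc_0$. Suppose that $\overline{\pi E_n}$ contained a ball centred at $0$. Successive approximation would express each point of the ball of half the radius as $\sum_{j\ge1}2^{-j}\pi x_j$ with $x_j\in E_n$. Since $K+\mathbb Rc_0=K$, this would give $K=X_0$, which is excluded.

Separating $\overline{\pi E_n}$ from points close to $0$, we obtain the following. For every $n$ and every $\kappa>0$, there are functionals $u\in X^*$ with $u(c_0)=0$, $u\le\kappa$ on $E_n$, and $\|u|_{X_0}\|$ arbitrarily large.

Using this and the density of $K$, choose inductively $u_n\in X^*$ and $k_n\in K$ such that, with $y_n=u_1+\dots+u_n$,

$$u_n(c_0)=0,\qquad u_n\le2^{-n}\ \text{ on }E_n\cup\{k_1,\dots,k_{n-1}\},\qquad\|k_n\|\le1,\qquad y_n(k_n)\le-n.$$

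For each $k\in K$ we have $u_n(k)\le2^{-n}$ for large $n$, so $p(k)$ exists in $[-\infty,+\infty[$. Also $p(k_n)\le1-n$, so $p$ has no continuous linear minorant. This completes the construction of $(y_n)$.

In both cases put $h(x)=\sup_n\,(y_n(x)-1/n)$. This function is convex, l.s.c. and finite on $K$. Define

$$f(x)=(f_0(x)-N)^++h(x),\qquad g(x)=(g_0(x)-N)^++h(-x),$$

where again $N>f_0(c_0)\vee g_0(d_0)$. These functions have domains $C$ and $D$. They grow at least quadratically, so their conjugates are finite. Moreover $f^*(y_n)\vee g^*(-y_n)\le1/n$.

Suppose that $f^*(y)\vee g^*(-y)\le0$, that is, $y\le f$ and $-y\le g$. Since $f(c_0)=g(d_0)=0$, we get $y(c_0)=y(d_0)=0$. For $c\in C$ and small $r>0$, convexity gives $f_0(c_0+r(c-c_0))\le N$. The inequality $y\le f$ at this point reads

$$y(c)\le\sup_n\Big(y_n(c)-\frac1{nr}\Big).$$

Letting $r\downarrow0$, we find $y(c)\le p(c)$. In the same way $y(-d)\le p(-d)$ for $d\in D$. As $p$ is additive and positively homogeneous, $y\le p$ on $K$, a contradiction. □

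When $0\notin K$, a new sufficient condition appears. It has no analogue for the epi-sum, which can be proper and weak* l.s.c. only if $C$ meets $D$.

**Theorem 6.2.** *Let $C,D$ be domains of functions in $\Gamma_0(X)$, where $X$ is a real Banach space. The following are equivalent.*

(i) *For all convex proper weak\* l.s.c. functions $\varphi,\psi$ on $X^*$ with $\operatorname{dom}\varphi^*=C$ and $\operatorname{dom}\psi^*=D$, the level sum $\varphi\underset{t}{+}\psi$ is proper, weak\* l.s.c. and exact.*

(ii) *Either $\operatorname{cone}C-\operatorname{cone}D$ is a closed linear space, or, after exchanging $C$ and $D$ if necessary, $Y:=\operatorname{cone}D$ is a closed linear space and every $f\in\Gamma_0(X)$ with domain $C$ admits $\delta>0$ such that*

$$d(x,Y)\ge\delta(1+\|x\|)\quad\text{whenever }f(x)\le0. \tag{9}$$

*In the second case of* (ii), *the level sum is the constant $\min\psi$.*

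For closed $C$, the condition on $f$ simply says that the inequality in (9) holds on all of $C$ for some $\delta>0$.

**Proof.** (ii)⇒(i). The first case is Theorem 1.1(a). In the second case, put $f=\varphi^*$ and $g=\psi^*$. The domain of $g$ is absorbing in the Banach space $Y$, so $g|_Y$ is continuous at $0$. Hence $g$ has a subgradient $y_0$ at $0$, and $\psi$ attains its minimum at every point of $y_0+Y^\perp$.

Given $z^*\in X^*$, put $f_1=f-(z^*-y_0)+\min\psi$. This function has domain $C$, and $f_1\ge-\kappa(1+\|\cdot\|)$ for some $\kappa>0$. Applying (9) to $f_1$, we get

$$f_1\ge-(\kappa/\delta)\,d(\cdot,Y)\quad\text{on }X.$$

By the sandwich theorem, a continuous affine function $u+r$ lies between the two sides. It is nonnegative on $Y$, so $u\in Y^\perp$ and $r\ge0$. Thus $u\le f_1$, which gives

$$\varphi(z^*-y_0+u)\le\min\psi=\psi(y_0-u).$$

So the level sum is exact at $z^*$, with value $\min\psi$.

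(i)⇒(ii). If $0\in K$, Lemma 6.1 shows that $K$ is a closed linear space. Assume from now on that $0\notin K$.

Let $f,g\in\Gamma_0(X)$ have domains $C,D$, and put $\varphi=f^*$, $\psi=g^*$ and $m=\varphi\underset{t}{+}\psi$. By (i), $m^*$ is proper and $m=m^{**}$. Lemma 4.1 of [10] gives

$$m^*=\min_{0\le\alpha\le1}\big((\alpha\varphi)^*+((1-\alpha)\psi)^*\big),$$

where $(0\varphi)^*=\sigma_{\operatorname{dom}\varphi}$ and $(0\psi)^*=\sigma_{\operatorname{dom}\psi}$. For $0<\alpha<1$, the two terms have the disjoint domains $\alpha C$ and $(1-\alpha)D$. Hence

$$m^*=\min\big(\sigma_{\operatorname{dom}\varphi}+g,\ f+\sigma_{\operatorname{dom}\psi}\big).$$

For $f=f_0$ and $g=g_0$, both support functions are finite only at $0$. So $0\in C\cup D$. As $0\notin K$, we may assume that $0\in D$ and $0\notin C$. Then

$$m^*=\sigma_{\operatorname{dom}\varphi}+g\quad\text{whenever }\psi\text{ is finite everywhere}. \tag{10}$$

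Taking $f=f_0$ in (10), we find that $m$ is the constant $-g(0)=\inf\psi$. By exactness, every finite $\psi$ with $\operatorname{dom}\psi^*=D$ attains its infimum. Lemma 6.1, applied to the pair $(\{0\},D)$, now shows that $Y=\operatorname{cone}D$ is a closed linear space.

Fix $g=(g_0-g_0(0)-1)^+$. This function vanishes on a neighbourhood of $0$ in $Y$. Its conjugate $\psi$ is finite, and $\{\psi\le0\}=Y^\perp$. Let $f\in\Gamma_0(X)$ be any function with domain $C$. By (10), $m\le0$ on $\operatorname{dom}\varphi+Y^\perp$. By exactness, $\{m\le0\}=\{\varphi\le0\}+Y^\perp$. Consequently the convex set

$$Q_f:=\operatorname{dom}f^*+Y^\perp=\{f^*\le0\}+Y^\perp=\{m\le0\}$$

is norm closed.

The continuous convex function $\omega(x)=\|x\|-\log(1+\|x\|)$ has a conjugate whose domain is the open unit ball $\mathcal O$ of $X^*$. Since $(f+\omega)^*=f^*\underset{e}{+}\omega^*$, we have $Q_{f+\omega}=Q_f+\mathcal O$. This set is nonempty, open and closed, so it is $X^*$. Therefore $Q_f$ lies in no closed half-space, and $Q_f=X^*$.

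Apply this conclusion to $f-1$. For each $x^*\in X^*$ there is $u\in Y^\perp$ with $x^*+u\le f-1$. It follows that

$$1+x^*(x)\le\|u\|\,d(x,Y)\quad\text{whenever }f(x)\le0.$$

The choice $x^*=0$ bounds $d(x,Y)$ away from zero on $\{f\le0\}$. The other choices show that the vectors $x/d(x,Y)$, for $x\in\{f\le0\}$, form a weakly bounded set, hence a bounded one. These two bounds give (9). □
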